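\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\X}{\mathbb X}
\newcommand{\U}{\mathbb U}
\newcommand{\Z}{\mathsf Z}
\newcommand{\W}{\mathbb W}
\newcommand{\T}{\mathcal T}
\newcommand{\ru}{\rho^{\mathrm{unif}}}
\newcommand{\spn}{\operatorname{sp}}
\newcommand{\lD}{\underline{\Delta}}
\newcommand{\uD}{\overline{\Delta}}
\newcommand{\pf}{\noindent\textbf{Proof.} }
\newcommand{\qed}{\hfill$\diamond$\medskip}

\title{\bf Identifiability without Optimality in Weak Feller MDPs:\\ How Long a Learned Stationary Policy Can Be Used}
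\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study average cost Markov decision processes with an unknown weak Feller kernel. The state space is compact without isolated points, there are finitely many (at least two) actions, and the known continuous cost has a nonconstant minimum over actions. A learner observes $n$ transitions, from a trajectory or a simulator, and returns a stationary policy, which is then used for $N_n\to\infty$ steps, possibly forever. Learners are arbitrary Borel rules with finite-valued randomization.

We prove a sharp threshold. If $N_n=o(n)$, a learner that can restart at the initial state is asymptotically optimal for every kernel whose optimality equation has continuous approximate solutions of every accuracy. Such kernels are Baire generic in the uniform bounded Lipschitz metric. If $N_n\ne o(n)$, every learner fails for a generic kernel. If $N_n/n\to\infty$, the failure is total: for a generic kernel, an expected cost that approaches the optimum along one subsequence approaches the \emph{worst} possible cost along another. Nevertheless a generic kernel, its optimal cost and, for each fixed $\epsilon>0$, an $\epsilon$-optimal stationary policy can all be learned from one trajectory. As a consequence of the negative result, no metric on kernels provides both identifiability and robustness of stationary policies on a nonmeager class.
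\end{abstract}

\section{Introduction}

A controller that does not know its transition kernel often works in two stages. It computes a stationary policy from data, and then applies that policy for much longer than it spent learning. For finite models the asymptotic theory of estimation followed by control goes back to Mandl \cite{Ma}, and optimal policies of finite communicating models can be identified in the limit (see, e.g., \cite{BT}).

On Borel spaces, the usual guarantees combine two properties of a notion of convergence for kernels. The first is \emph{identifiability}: estimates converge to the true kernel. The second is \emph{robustness}: policies designed for converging kernels become optimal for the limit. Robustness holds under continuous weak convergence and uniform ergodicity \cite{KRY}, with quantitative versions for Wasserstein regular models \cite{ZSY}. Quantized models and quantized Q-learning are treated in \cite{SLY,KY}, and kernel topologies are compared in \cite{SY}.

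Our starting point is the work of Mrani-Zentar and Y\"uksel \cite{MY}, who carry out this program without a parametrization. They obtain near optimal policies from short periods of exploration followed by long periods of exploitation. They assume uniform mixing and, for Bayesian learning, a compact family of candidate kernels.

Neither mixing nor compactness of the family is needed to identify a weak Feller kernel. It is therefore natural to ask whether a better metric or a better algorithm would remove these assumptions and turn near optimality into optimality. We show that near optimality needs neither assumption and that optimality follows from either one. Without both, no learner of the kind defined below is optimal, unless its policy is used for a vanishing fraction of the time spent learning it.

The closest negative result in form is Freedman's theorem that Bayes estimates on a countably infinite space are generically inconsistent \cite{Fr}. There the empirical distribution remains consistent, whereas the failure here affects non-Bayesian methods too. Adams and Nobel \cite{AN} and Blanchard, Hanneke and Jaillet \cite{BHJ} rule out universal procedures for density estimation from ergodic data and for adversarial contextual bandits. As they do, we turn a learner's success on one model against it on another. Hiding a latent state in a large observation space is a familiar device in finite-sample lower bounds (see \cite{KLS}). Zurek, Zamir and Chen \cite{ZZC} use rare transitions to obtain lower bounds for offline average reward learning in finite models. In such bounds the hard model depends on the sample size. In ours the kernel is fixed, it is identified uniformly, and the learner may sample wherever it likes. Finally, committing after exploration costs a constant factor in the regret of two-armed Gaussian bandits \cite{GKL}. Here it can cost the whole difference between the best and the worst policy.

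\subsection{Notation}
We write $C(\X)$ for the continuous functions on $\X$, $\|\cdot\|$ for the supremum norm, $\spn(h)=\sup h-\inf h$, and $B(y,r)$ for an open ball. Let $\|h\|_{BL}=\|h\|+\operatorname{Lip}(h)$ and $\rho(\mu,\nu)=\sup\{|\mu(h)-\nu(h)|:\|h\|_{BL}\le1\}$. A subset of a complete metric space is \emph{meager} if it is a countable union of nowhere dense sets, and \emph{residual} if its complement is meager. A property is \emph{generic} if it holds on a residual set.

\subsection{Problem Definition}
Let $\X$ be the state space, $\U$ the action space, $\Z=\X\times\U$ and $Z_t=(X_t,U_t)$. The following is in force throughout.

\begin{assumption}\label{as}
(a) $\X$ is a compact metric space without isolated points, and $2\le|\U|<\infty$. (b) The cost $c:\Z\to[0,1]$ is known and continuous, and $x\mapsto\min_u c(x,u)$ is not constant.
\end{assumption}
The last condition excludes only a trivial case: when it fails, the myopic policy is optimal for every kernel.

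Let $\W$ be the set of weak Feller kernels $\T(dy|z)$ from $\Z$ to $\X$. It is complete and separable under the metric used in \cite{MY},
\[
\ru(\T,\T')=\max_{z\in\Z}\rho\big(\T(\cdot|z),\T'(\cdot|z)\big).
\]
For a possibly randomized and history dependent policy $\gamma$, put
\[
J_N(\T,x,\gamma)=\frac1N E^{\gamma}_x\sum_{t=0}^{N-1}c(Z_t),\qquad J_\infty=\limsup_{N\to\infty}J_N .
\]
The best and worst costs are $J^*(\T,x)=\inf_\gamma J_\infty(\T,x,\gamma)$ and $J^\sharp(\T,x)=\sup_\gamma J_\infty(\T,x,\gamma)$. We fix an initial state $x_0$ and write $J^*(\T)$ and $J^\sharp(\T)$ for their values there. A stationary policy is a Borel stochastic kernel $\varphi(u|x)$.

\begin{definition}[Learner]\label{learner}
A learner specifies a procedure for each $n$. At step $k\le n$ it has data $D_{k-1}=(\alpha_1,Y_1,\dots,\alpha_{k-1},Y_{k-1})$. It draws a label $\alpha_k$ from a finite set, with probabilities that are Borel functions of $D_{k-1}$. It then queries a point $z_k\in\Z$, a Borel function of $(D_{k-1},\alpha_k)$, and observes $Y_k\sim\T(\cdot|z_k)$. From $D=D_n$ it returns a stationary policy $\varphi_D(u|x)$, jointly Borel in $(D,x)$.
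\end{definition}

A single controlled trajectory is the case $\alpha_k=U_{k-1}$, $z_k=(Y_{k-1},\alpha_k)$, $Y_0=x_0$. The definition also allows restarts and simulators, and puts no limit on computation.

Fix deployment horizons $N_n\in\mathbb N\cup\{\infty\}$ with $N_n\to\infty$. The expected cost of the learner is
\[
R_n(\T)=E_\T\,J_{N_n}(\T,x_0,\varphi_D).
\]
The learner is \emph{asymptotically optimal at $\T$} if $R_n(\T)\to J^*(\T)$.

\subsection{Contributions}
Under Assumption \ref{as}, and for learners as in Definition \ref{learner}, we prove the following.
\begin{itemize}
\item {\bf Generic Failure of Every Learner.} Suppose $N_n/n\to\infty$. For a generic kernel, $J^*<J^\sharp$ and
\[
\liminf_n R_n(\T)=J^*(\T)\quad\Longrightarrow\quad\limsup_n R_n(\T)=J^\sharp(\T).
\]
A fixed fraction of this loss remains whenever $\liminf N_n/n>0$ (Theorem \ref{main}).

\item {\bf A Sharp Threshold.} Some learner is asymptotically optimal on a nonmeager set of kernels if and only if $N_n=o(n)$ (Theorem \ref{threshold}). The positive direction uses restarts.

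\item {\bf Kernel Metrics and Robustness.} For a generic kernel, every stationary policy that is close enough to optimal is nearly the worst policy for some nearby kernel (Theorem \ref{fragile}). No metric yields both identifiability and robustness on a nonmeager class (Corollary \ref{nometric}).

\item {\bf What Can Be Learned.} Suppose random actions reach every open set and the optimality equation is approximately solvable, both generic properties. Then one trajectory identifies the kernel and its optimal cost, and yields $\epsilon$-optimal policies for each fixed $\epsilon$. It yields asymptotically optimal policies within any prescribed countable union of equicontinuous families, without mixing (Theorems \ref{ident} and \ref{positive}).
\end{itemize}

The proof of the main theorem has two parts. A small perturbation makes the worst actions strictly optimal on a finely spread set of rarely visited states, so a learner that approaches optimality must adopt them there. A second perturbation, which $n$ samples are unlikely to reveal, then confines the system to those states.

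\section{Kernel Regularity Results: Generic Kernels, Forced Actions and Loss of Robustness}

\subsection{Balanced kernels}
For $h\in C(\X)$ write $\T h(z)=\int h(y)\T(dy|z)$ and
\[
\Delta_\T h(x,u)=c(x,u)+\T h(x,u)-h(x),\qquad \lD_\T h=\min_u\Delta_\T h(\cdot,u),\qquad \uD_\T h=\max_u\Delta_\T h(\cdot,u).
\]
The map $\T\mapsto\Delta_\T h$ is continuous from $\W$ to $C(\Z)$, because $h$ is a uniform limit of Lipschitz functions. Under any policy, and for bounded stopping times $S\le S'$, telescoping gives
\begin{equation}\label{tele}
\Big|E\sum_{t=S}^{S'-1}c(Z_t)-E\sum_{t=S}^{S'-1}\Delta_\T h(Z_t)\Big|\le\spn(h).
\end{equation}
This implies the classical bounds (cf.\ \cite{Od})
\begin{equation}\label{odoni}
\min\lD_\T h\le J^*(\T,x)\le\max\lD_\T h,\qquad \min\uD_\T h\le J^\sharp(\T,x)\le\max\uD_\T h .
\end{equation}

\begin{definition}
A kernel $\T\in\W$ is \emph{balanced} if $\inf_{h\in C(\X)}\spn(\lD_\T h)=0$. Let $\W_0$ be the set of balanced kernels for which also $\inf_h\spn(\uD_\T h)=0$ and every $\T(\cdot|z)$ has full support.
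\end{definition}

A kernel is balanced whenever its average cost optimality equation has a continuous solution. For a balanced kernel, $J^*(\T,x)$ does not depend on $x$, and \eqref{tele} gives $\liminf_nR_n(\T)\ge J^*(\T)$ for every learner.

We use two approximations of a given $\T_0\in\W$. For $s\in(0,1)$, let $v\in C(\X)$ be the solution of the discounted equation $v=\min_u[c+(1-s)\T_0v]$. Then $v\ge0$, and for every probability measure $\nu$,
\begin{equation}\label{disc}
\T=(1-s)\T_0+s\nu\quad\text{satisfies}\quad \lD_\T v\equiv s\nu(v),\qquad\ru(\T,\T_0)\le2s .
\end{equation}
Next let the balls $B(w_i,\delta)$, $i\le m$, cover $\X$. Take a subordinate partition of unity $(\pi_i)$ and put $P_i=\T_0\pi_i$. If each $\nu_i$ is a probability measure carried by $B(w_i,\delta)$, then
\begin{equation}\label{rank}
\T(\cdot|z)=\sum_iP_i(z)\nu_i\quad\text{satisfies}\quad\T\in\W,\qquad\ru(\T,\T_0)\le2\delta .
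\end{equation}

\subsection{Forcing prescribed actions}

\begin{lemma}\label{force}
Let $\T_0\in\W$ and $\delta>0$. Let $w_1,\dots,w_m$ be distinct states and $u_1,\dots,u_m$ any actions. There exist $\T_1\in B(\T_0,\delta)$, $h_1\in C(\X)$, $g\in\mathbb R$, $p\in(0,1)$, and continuous $\chi_i:\X\to[0,1]$ with disjoint supports contained in $B(w_i,\delta)$, such that
\[
\lD_{\T_1}h_1\equiv g,\qquad \Delta_{\T_1}h_1(x,u)\ge g+\sum_i\chi_i(x)1_{\{u\ne u_i\}},\qquad \min_{z,i}\T_1\chi_i(z)>p .
\]
\end{lemma}

\pf \textbf{Step 1}: [\textit{Two nearby models with different costs}] Fix $s\in(0,1)$ with $2s<\delta/4$, and take $v$ as in \eqref{disc}. If $v$ were constant, $\min_uc(\cdot,u)$ would be constant. So there are $x^\pm$ with $v(x^-)<v(x^+)$. Put $g^\pm=sv(x^\pm)$ and $\tau=(g^+-g^-)/3$. The kernels $\T^\pm=(1-s)\T_0+s\delta_{x^\pm}$ satisfy $\lD_{\T^\pm}v\equiv g^\pm$.

Since $\X$ has no isolated points, it has arbitrarily fine finite nets $S^-,S^+$ that are disjoint from each other and from $\{w_i\}$. Let $P^\pm(\cdot|z)$ be the image of $\T^\pm(\cdot|z)$ under a Borel nearest point map onto $S^\pm$. Choose the nets so fine that, for all $z$,
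\[
\rho\big(P^\pm(\cdot|z),\T_0(\cdot|z)\big)<\delta/2,\qquad |P^\pm v(z)-\T^\pm v(z)|\le\tau .
\]

\textbf{Step 2}: [\textit{Joining the models}] Prescribe $\T'(\cdot|y,u)=P^\pm(\cdot|y,u)$ for $y\in S^\pm$. At $w_i$, prescribe $P^-(\cdot|w_i,u)$ if $u=u_i$ and $P^+(\cdot|w_i,u)$ otherwise. On small disjoint neighborhoods of these finitely many states, interpolate convexly and continuously between the prescribed measures and $\T_0$. Elsewhere put $\T'=\T_0$. This gives $\T'\in\W$ with $\ru(\T',\T_0)\le\delta/2$, and each of $S^\pm$ is absorbing for $\T'$.

\textbf{Step 3}: [\textit{Making the choice matter}] For small $s'>0$, let $h_1$ solve $h_1=\min_u[c+(1-s')\T'h_1]$. On $S^-$ the function $v+(g^-+\tau)/s'$ is a supersolution of this equation. On $S^+$ the function $v-\|v\|+(g^+-\tau)/s'$ is a subsolution. Hence
\[
\min_{S^+}h_1-\max_{S^-}h_1\ge\tau/s'-2\|v\| .
\]
Let $\T_1=(1-s')\T'+(s'/m)\sum_i\delta_{w_i}$. By \eqref{disc}, $\lD_{\T_1}h_1$ is a constant $g$. For $u\ne u_i$,
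\[
\Delta_{\T_1}h_1(w_i,u)-\Delta_{\T_1}h_1(w_i,u_i)\ge(1-s')(\tau/s'-2\|v\|)-1 .
\]
Take $s'$ so small that this exceeds $1$ and $2s'<\delta/2$. Then $\Delta_{\T_1}h_1(x,u)>g+1$ for $u\ne u_i$ and $x$ near $w_i$. Choose $\chi_i$ with sufficiently small support and $\chi_i(w_i)=1$, and put $p=s'/(2m)$. \qed

With these objects, define for $\sigma>0$ the nonempty open set
\[
O_\sigma=\Big\{\T\in B(\T_0,\delta):\ \|\Delta_\T h_1-\Delta_{\T_1}h_1\|<\sigma,\ \min_{z,i}\T\chi_i(z)>p\Big\}.
\]
Note that $p$ does not depend on $\sigma$. For $\T\in O_\sigma$ and a stationary policy $\varphi$, put
\begin{equation}\label{edef}
e(z)=\sum_i\int\chi_i(y)\big(1-\varphi(u_i|y)\big)\T(dy|z).
\end{equation}
Thus $e(Z_t)$ is the conditional mean of $\sum_i\chi_i(X_{t+1})1_{\{U_{t+1}\ne u_i\}}$. By \eqref{odoni}, $J^*(\T)\le g+\sigma$. Applying \eqref{tele} to $h_1$ gives, for every initial state $x$,
\begin{align}
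\frac1N\sum_{t=0}^{N-2}E_x^\varphi e(Z_t)&\le J_N(\T,x,\varphi)-J^*(\T)+2\sigma+\frac{\spn(h_1)}N,\label{efin}\\
\inf_ze(z)&\le J_\infty(\T,x,\varphi)-J^*(\T)+2\sigma.\label{einf}
\end{align}

\begin{proposition}\label{generic}
A generic kernel belongs to $\W_0$ and satisfies $J^*(\T)<J^\sharp(\T)$.
\end{proposition}

\pf The conditions $\inf_h\spn(\lD_\T h)<1/k$ and $\inf_h\spn(\uD_\T h)<1/k$ are open. So is $\min_z\T f(z)>0$, for any continuous $f\ge0$ whose positivity set is a member of a countable base. Hence $\W_0$ is a $G_\delta$ set. It is dense by \eqref{disc} and its analogue with $\max_u$, applied with $\nu$ of full support.

Now apply Lemma \ref{force} with $m=1$, and take $\sigma<p/2$. On $O_\sigma$, a policy that never uses $u_1$ has $e>p$, so \eqref{einf} gives $J^\sharp-J^*\ge p-2\sigma>0$. Every ball contains such a set $O_\sigma$. \qed

\subsection{Near optimal policies are not robust}
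We next choose the prescribed actions to be the worst ones.

\begin{lemma}\label{local}
Let $\T_0\in\W_0$, $\epsilon>0$, $J_-=J^*(\T_0)$ and $J_+=J^\sharp(\T_0)$. There are $h_\pm\in C(\X)$ such that the following holds, with $C=1+\spn(h_-)+\spn(h_+)$, for all small $\delta$. Given a cover of $\X$ by balls $B(w_i,\delta)$, there are actions $u_i$ such that every $\T\in B(\T_0,3\delta)$ satisfies
\begin{gather}
|J^*(\T)-J_-|\le2\epsilon,\qquad|J^\sharp(\T)-J_+|\le2\epsilon,\qquad\Delta_\T h_-\ge J_--2\epsilon,\label{loc1}\\
\Delta_\T h_+(x,u)\ge J_+-2\epsilon-C1_{\{u\ne u_i\}}\qquad\text{for }x\in B(w_i,\delta).\label{loc2}
\end{gather}
\end{lemma}

\pf Choose $h_\pm$ so that $\lD_{\T_0}h_-$ and $\uD_{\T_0}h_+$ have span less than $\epsilon$. Let $u_i$ maximize $\Delta_{\T_0}h_+(w_i,\cdot)$. For small $\delta$, we have $\|\Delta_\T h_\pm-\Delta_{\T_0}h_\pm\|<\epsilon/2$, and $\Delta_{\T_0}h_+(\cdot,u)$ changes by less than $\epsilon/2$ over distance $\delta$. The claims follow from \eqref{odoni} and, for $u\ne u_i$, from $\Delta_\T h_+\ge-\spn(h_+)$. \qed

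From now on, $p$, $\chi_i$, $h_1$ and $O_\sigma$ refer to Lemma \ref{force} applied to a finite cover with distinct centers $w_i$ and to these actions $u_i$.

\begin{theorem}\label{fragile}
A generic $\T\in\W$ has the following property. For every $\epsilon>0$ there is $\sigma>0$ such that each stationary policy with $J_\infty(\T,x_0,\varphi)\le J^*(\T)+\sigma$ satisfies $J_\infty(\T',x_0,\varphi)\ge J^\sharp(\T')-\epsilon$ for some $\T'\in B(\T,\epsilon)$.
\end{theorem}

\pf In Lemma \ref{local} take $\delta\le\epsilon$, and let $\sigma=p\epsilon/(4C)$. Let $\T\in O_\sigma$ and let $\varphi$ be $\sigma$-optimal. By \eqref{einf}, $e(z)\le4\sigma$ for some $z$. Since $\T\chi_i(z)>p$, there are $y_i\in B(w_i,\delta)$ with $1-\varphi(u_i|y_i)\le\epsilon/C$. The kernel $\T'=\sum_iP_i\delta_{y_i}$ is within $3\delta$ of $\T$, and \eqref{loc1}--\eqref{loc2} give
\[
J_\infty(\T',x_0,\varphi)\ge J_+-3\epsilon\ge J^\sharp(\T')-5\epsilon .
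\]
The union of these sets $O_\sigma$ over $\T_0$ and $\delta$ is open and dense. Intersect over $\epsilon=1/k$. \qed

\section{Limits of Learning: Generic Failure and the Deployment Threshold}

Theorem \ref{fragile} does not by itself limit learning. Its kernel $\T'$ depends on the policy, and a learner facing $\T'$ would see different data. We need one kernel that leaves the data almost unchanged and defeats the resulting random policy. The defeat must also survive further small perturbations.

In Sections 3.1 and 3.2, deployment may start at any Borel function $\xi(D)$ of the data in place of $x_0$. In particular it may start at the last state observed.

\subsection{Borel learners at generic kernels}
Fix a learner. After its labels and the action $u$ are fixed, it consists of countably many Borel maps on the spaces $\X^k$. These are the label probabilities, the queries, $\xi(D)$, $\varphi_D(u|\xi(D))$, and $(D,x)\mapsto\varphi_D(u|x)$.

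A Borel map between Polish spaces has a continuous restriction to some dense $G_\delta$ set \cite[Theorem 8.38]{Ke}. We may therefore fix dense $G_\delta$ sets $G_k\subseteq\X^k$ such that all these maps have continuous restrictions to the corresponding $G_k$. We choose $G_2$ disjoint from the diagonal.

\begin{definition}
An adapted sequence $Y_1,\dots,Y_k$ is a \emph{$\T$-sample} if each $Y_j$ has conditional law $\T(\cdot|z_j)$ given the past, for some predictable $z_j$. A kernel $\T\in\W$ is \emph{regular} if, for every $k$, every $\T$-sample of length $k$ lies in $G_k$ almost surely.
\end{definition}

Let $V_H(\T,D,z)$ be the expected average cost over $H$ steps when $Z_0=z$ and all later actions follow $\varphi_D$.

\begin{lemma}\label{regular}
\begin{itemize}
\item[(i)] The regular kernels form a residual set.
\item[(ii)] If $\T$ is regular, each $\T(\cdot|z)$ is nonatomic. If, in addition, $\T'\in\W$ and there are $\bar z_1,\dots,\bar z_M$ with $\T'(\cdot|z)\ll\T(\cdot|z)+\sum_j\T(\cdot|\bar z_j)$ for all $z$, then $\T'$ is regular.
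\item[(iii)] If $\T$ is regular, then for almost every $D$ the policy $\varphi_D$ has a continuous restriction to a Borel set that carries every $\T(\cdot|z)$.
\item[(iv)] For fixed $n$ and finite $H$, the functions $E_\T J_H(\T,\xi(D),\varphi_D)$ and $E_\T\inf_zV_H(\T,D,z)$ are continuous on the set of regular kernels.
\end{itemize}
\end{lemma}

\pf See the Appendix. \qed

\subsection{Generic failure}
For $\lambda\in(0,\infty]$ define
\[
\kappa(\lambda)=\sup_{a>0}\ e^{-a/\lambda}\Big(1-\frac{1-e^{-a}}a\Big).
\]
Then $0<\kappa(\lambda)\le1$ and $\kappa(\infty)=1$.

\begin{theorem}\label{main}
Suppose Assumption \ref{as} holds and $\lambda=\liminf_nN_n/n>0$. For every learner in the sense of Definition \ref{learner}, there is a residual set of kernels $\T\in\W_0$ for which $J^*(\T)<J^\sharp(\T)$ and at least one of the following holds:
\begin{itemize}
\item[(a)] $\liminf_nR_n(\T)>J^*(\T)$;
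\item[(b)] $\limsup_nR_n(\T)\ge J^*(\T)+\kappa(\lambda)\big(J^\sharp(\T)-J^*(\T)\big)$.
\end{itemize}
In particular, the learner is asymptotically optimal only on a meager set. When $\lambda=\infty$, (b) says that $\limsup_nR_n(\T)=J^\sharp(\T)$.
\end{theorem}

Write $\kappa=\kappa(\lambda)$ and $\Theta=(1-\kappa)J^*+\kappa J^\sharp$. The theorem rests on the following construction.

\begin{proposition}\label{trap}
In the setting of Theorem \ref{main}, let $\T_0\in\W_0$, $\epsilon\in(0,\frac12)$ and $n_0\in\mathbb N$, and let $\delta$ be as in Lemma \ref{local}. There is $\sigma>0$ with the following property. Suppose $O_\sigma$ contains a regular $\T_2$ with $\liminf_nR_n(\T_2)\le J^*(\T_2)$. Then there are $n\ge n_0$ and a nonempty open set $O'\subseteq B(\T_0,3\delta)$ such that
\[
R_n(\T)>\Theta(\T_0)-8\epsilon\qquad\text{for every regular }\T\in O'.
\]
\end{proposition}

\pf \textbf{Step 1}: [\textit{Constants and sample size}] Choose $a>0$ at which the expression defining $\kappa$ exceeds $\kappa-\epsilon$. Put
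\[
\theta=\frac\epsilon C,\qquad\sigma=\frac{\theta\epsilon p}{24(1+a)} .
\]
Given $\T_2$, choose $n\ge n_0$ with $R_n(\T_2)\le J^*(\T_2)+\sigma$, and write $N=N_n$. If $N=\infty$, put $\eta=\sigma/n$. If $N<\infty$, put $\eta=a/N$. By taking $n$ large we may assume, in the finite case, that $\eta<1$, $\spn(h_1)/N\le\sigma$, $C/N\le\epsilon$, and
\begin{equation}\label{riemann}
(1-\eta)^n\sum_{t=0}^{N-2}\eta(1-\eta)^t\,\frac{N-1-t}N>\kappa-\epsilon .
\end{equation}
Indeed, the first factor has lower limit at least $e^{-a/\lambda}$, and the sum tends to $\int_0^1ae^{-as}(1-s)\,ds=1-(1-e^{-a})/a$.

Let $E_2$ denote expectation when both learning and deployment use $\T_2$. Let $e_D$ be the function \eqref{edef} for $\T_2$ and $\varphi_D$. By \eqref{efin} and \eqref{einf},
\begin{equation}\label{esmall}
\frac1N\sum_{t=0}^{N-2}E_2\,e_D(Z_t)\le4\sigma\quad(N<\infty),\qquad E_2\inf_ze_D(z)\le4\sigma\quad(N=\infty).
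\end{equation}

\textbf{Step 2}: [\textit{Locating the traps}] The region where $e_D$ is small may depend on $D$, so we prepare a trap for every point of a fine net. By Lemma \ref{regular}(iii), $e_D$ is almost surely continuous. Dominated convergence gives a net $\bar z_1,\dots,\bar z_M$ and a partition of unity $(\psi_j)$ on $\Z$ such that
\begin{equation}\label{net}
E_2\max_z\Big|\sum_j\psi_j(z)e_D(\bar z_j)-e_D(z)\Big|\le\sigma .
\end{equation}
Let $L=N$ if $N<\infty$, and $L=\lceil2M/\theta\rceil$ otherwise. The probability measures
\[
\mu_{ji}(dy)=\frac{\chi_i(y)\,\T_2(dy|\bar z_j)}{\T_2\chi_i(\bar z_j)}
\]
are nonatomic and satisfy $\int(1-\varphi_D(u_i|y))\mu_{ji}(dy)\le e_D(\bar z_j)/p$.

Let $\Lambda(A)$ be the expected number, under $\T_2$, of queries whose state lies in $A$. If $N<\infty$, add the expected number of deployment times $t<N$ with $X_t\in A$. This defines a finite measure on $\X$.

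We claim that there are probability measures $\nu_{jli}\ll\mu_{ji}$, for $j\le M$, $0\le l\le L$ and $i\le m$, with three properties:
\begin{itemize}
\item their supports $K_{jli}\subseteq B(w_i,\delta)$ are pairwise disjoint;
\item the union $K$ of these supports has an open neighborhood $K'$ with $\Lambda(K')\le\sigma$;
\item the quantities $b_j(D)=\max_{l,i}\int(1-\varphi_D(u_i|y))\nu_{jli}(dy)$ satisfy
\begin{equation}\label{bapprox}
E_2\max_j\big(b_j(D)-e_D(\bar z_j)/p\big)^+\le\sigma .
\end{equation}
\end{itemize}
For each triple, approximate $\mu_{ji}$ weakly by a measure on finitely many points of its support. Every neighborhood of such a point contains uncountably many points of the support. So the points can be chosen distinct across all triples, and none an atom of $\Lambda$. Replace each point mass by $\mu_{ji}$ conditioned on a small closed ball about the point. For small radii the first two properties hold, and $\nu_{jli}$ can be made arbitrarily close to $\mu_{ji}$ in $\rho$. For almost every $D$, all these measures are carried by the set in Lemma \ref{regular}(iii), so the integrals of $\varphi_D(u_i|\cdot)$ converge. Dominated convergence gives \eqref{bapprox}.

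Combining \eqref{esmall}--\eqref{bapprox} yields
\begin{equation}\label{bsmall}
\frac1N\sum_{t=0}^{N-2}E_2\sum_j\psi_j(Z_t)b_j(D)\le\frac{6\sigma}p\quad(N<\infty),\qquad E_2\min_jb_j(D)\le\frac{6\sigma}p\quad(N=\infty).
\end{equation}

\textbf{Step 3}: [\textit{The perturbed kernel}] A state in $K_{jli}$ is said to be in \emph{trap $j$} at \emph{level $l$}. An action $u\ne u_i$ taken there is a \emph{deviation}. Put $Q_{j,l}(\cdot|z)=\sum_iP_i(z)\nu_{jli}$, with $P_i$ as in \eqref{rank}. By the definition of $b_j$,
\begin{equation}\label{obey}
\text{at a state drawn from $Q_{j,l}(\cdot|z)$, $\varphi_D$ deviates with probability at most $b_j(D)$.}
\end{equation}
Define kernels, as functions of $z=(x,u)$, by
\[
\T^{\rm out}=(1-\eta)\T_2+\eta\sum_j\psi_jQ_{j,L},\qquad
\T^{jli}=\begin{cases}
\frac1M\sum_{j'}Q_{j',1},& l=0,\\
Q_{j,l-1},& l\ge1,\ u\ne u_i,\\
(1-\theta)Q_{j,l}+\theta Q_{j,\min(l+1,L)},& l\ge1,\ u=u_i.
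\end{cases}
\]
The level is a saturating counter, like those in finite memory tests \cite{HC}. Here the environment uses it to leave any trap in which the policy deviates often.

Choose continuous $f_{jli}:\X\to[0,1]$, equal to $1$ on $K_{jli}$, with disjoint supports inside $K'$. Set
\[
\T_3=\Big(1-\sum_{j,l,i}f_{jli}\Big)\T^{\rm out}+\sum_{j,l,i}f_{jli}\T^{jli}.
\]
Then $\T_3\in\W$, and $\ru(\T_3,\T_0)\le2\delta$ by \eqref{rank} and convexity. It is regular by Lemma \ref{regular}(ii). The set $K$ is absorbing, and every transition lands in $K$ with probability at least $\eta$.

We realize each transition by first selecting a component of the mixture. From a state outside $K'$, the transition is \emph{ordinary}, meaning drawn from $\T_2$, with probability $1-\eta$. It is an \emph{entry into trap $j$} with probability $\eta\psi_j(z)$.

\textbf{Step 4}: [\textit{Finite deployment}] Let $N<\infty$. For $t\le N-2$, let $A_t$ be the event, under $\T_3$, that:
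\begin{itemize}
\item all query states and $X_0,\dots,X_t$ lie outside $K'$;
\item all $n$ learning transitions and the first $t$ deployment transitions are ordinary;
\item the transition from $Z_t$ is an entry into a trap $j$ with $b_j(D)\le\theta$.
\end{itemize}
These events are disjoint. Writing $I_t$ for the indicator of the first condition, we have
\begin{align*}
P(A_t)&=\eta(1-\eta)^{n+t}\,E_2\Big[I_t\sum_j\psi_j(Z_t)1_{\{b_j(D)\le\theta\}}\Big]\\
&\ge\eta(1-\eta)^{n+t}\Big(1-\sigma-\frac1\theta E_2\sum_j\psi_j(Z_t)b_j(D)\Big).
\end{align*}
Let $S=t+1$ on $A_t$, and $S=N$ if no $A_t$ occurs. This is a stopping time for the filtration that also records the learning stage and the components selected so far. By \eqref{riemann} and \eqref{bsmall},
\[
\frac{E(N-S)}N\ge\kappa-\epsilon-\sigma-\frac{6a\sigma}{\theta p}\ge\kappa-2\epsilon .
\]
On $\{S<N\}$ the level at time $S$ is $L=N$, and it falls by at most one per step. The process therefore stays in the same trap until time $N-1$. By \eqref{obey}, each of these steps is a deviation with conditional probability at most $\theta$.

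Apply \eqref{tele} with $h_-$ on $[0,S)$ and with $h_+$ on $[S,N)$. By \eqref{loc1} and \eqref{loc2},
\[
NR_n(\T_3)\ge(J_--2\epsilon)ES+(J_+-2\epsilon-C\theta)E(N-S)-C .
\]
Since $0\le J_+-J_-\le1$, this gives $R_n(\T_3)\ge\Theta(\T_0)-6\epsilon$. Lemma \ref{regular}(iv) now provides the required neighborhood $O'$ of $\T_3$.

\textbf{Step 5}: [\textit{Infinite deployment}] Let $N=\infty$. Call $D$ \emph{good} if $b_{j_0}(D)\le\theta/4$ for some $j_0$. Restrict to learning runs whose queries avoid $K'$ and whose transitions are ordinary. By \eqref{bsmall}, $D$ is good under $\T_3$ with probability at least
\[
(1-\eta)^n\Big(1-\sigma-\frac{24\sigma}{\theta p}\Big)\ge1-2\epsilon .
\]
Fix a good $D$, and run $\varphi_D$ under $\T_3$ from any $Z_0=z$. The expected time spent outside $K$ is at most $1/\eta$.

After a visit to level $0$, the process moves to level $1$ of trap $j_0$ with probability $1/M$. In that trap, at levels $1\le l<L$, \eqref{obey} shows that the level falls with conditional probability at most $\theta/4$. It rises with conditional probability at least $\theta(1-\theta/4)\ge\theta/2$. Here we condition on the past and the current level, before the current state is drawn. Thus $2^{-l}$ is a supermartingale until the level hits $\{0,L\}$, and from level $1$ the probability of reaching $0$ before $L$ is at most $1/2$.

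Each visit to level $0$ is therefore followed, with conditional probability at least $1/(2M)$, by $L$ steps away from level $0$. At most $H/L+1$ visits before time $H$ can have this property. So the expected number of all visits to level $0$ before time $H$ is at most
\[
2M(H/L+1)\le\theta H+2M .
\]
Every deviation at a positive level lowers the level. The number of falls is at most $L$ plus the number of rises. A rise occurs either from level $0$, or from a positive level with conditional probability at most $\theta$. Counting also the deviations at level $0$, the expected number of deviations before time $H$ is at most $3\theta H+L+4M$.

These bounds are uniform in $z$. By \eqref{tele} and \eqref{loc2},
\[
\liminf_{H\to\infty}\inf_zV_H(\T_3,D,z)\ge J_+-2\epsilon-3C\theta=J_+-5\epsilon .
\]
Costs are nonnegative, so Fatou's lemma gives an $H$ with $E_{\T_3}\inf_zV_H(\T_3,D,z)>J_+-8\epsilon$. By Lemma \ref{regular}(iv), the same inequality holds for all regular $\T$ in a neighborhood $O'\subseteq B(\T_0,3\delta)$ of $\T_3$. The Markov property, applied to blocks of length $H$, gives
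\[
J_\infty(\T,\xi(D),\varphi_D)\ge\inf_zV_H(\T,D,z).
\]
Since $J_+\ge\Theta(\T_0)$, the proof is complete. \qed

\noindent\textbf{Proof of Theorem \ref{main}.} For $\epsilon\in(0,\frac12)$ and $n_0\in\mathbb N$, let $F$ be the set of regular $\T\in\W_0$ such that
\[
\liminf_nR_n(\T)\le J^*(\T)\qquad\text{and}\qquad R_n(\T)\le\Theta(\T)-10\epsilon\quad\text{for all }n\ge n_0 .
\]
Suppose $F$ is dense in some ball. Choose $\T_0\in\W_0$ and a small $\delta$ with $B(\T_0,3\delta)$ inside that ball. Then $O_\sigma$ contains some $\T_2\in F$, and the set $O'$ of Proposition \ref{trap} contains some $\T\in F$. For this $\T$ and some $n\ge n_0$, \eqref{loc1} gives
\[
R_n(\T)>\Theta(\T_0)-8\epsilon\ge\Theta(\T)-10\epsilon,
\]
a contradiction. Hence $F$ is nowhere dense. Remove these sets, for all rational $\epsilon$ and all $n_0$, from the intersection of the residual sets in Proposition \ref{generic} and Lemma \ref{regular}(i). Every remaining kernel satisfies (a) or (b). Finally, $\limsup_nR_n\le J^\sharp$ on $\W_0$ by \eqref{tele}. \qed

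\subsection{The threshold and its consequences}
We return to deployment from $x_0$.

\begin{theorem}\label{threshold}
Suppose Assumption \ref{as} holds and $N_n\to\infty$. For learners in the sense of Definition \ref{learner}, the following are equivalent.
\begin{itemize}
\item[(i)] $N_n/n\to0$.
\item[(ii)] Some learner is asymptotically optimal at every balanced kernel.
\item[(iii)] Some learner is asymptotically optimal on a nonmeager subset of $\W$.
\end{itemize}
\end{theorem}

\pf Proposition \ref{generic} shows that (ii) implies (iii). The proof of Theorem \ref{main} is unchanged if $n$ is restricted to an infinite subset of $\mathbb N$. If (i) fails, applying it to a subset on which $N_n/n$ is bounded away from zero shows that (iii) fails.

Assume (i). Fix finite Borel partitions of $\X$ with mesh tending to zero. Enumerate as $\varphi^1,\varphi^2,\dots$ the deterministic policies that are constant on the cells of one of them. Let $r=\lfloor(n/N_n)^{1/3}\rfloor$. Run each of $\varphi^1,\dots,\varphi^r$ from $x_0$ for $N_n$ steps, independently $r^2$ times, and return the one with the lowest observed mean cost. Each mean has variance at most $r^{-2}$, so for large $n$,
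\[
R_n(\T)\le\min_{i\le r}J_{N_n}(\T,x_0,\varphi^i)+2r^{-1/2}.
\]
Let $\T$ be balanced and $\spn(\lD_\T h)<\epsilon$. By \eqref{odoni}, the open sets $\{x:\Delta_\T h(x,u)<J^*(\T)+\epsilon\}$, $u\in\U$, cover $\X$. Each cell of a sufficiently fine partition lies in one of them. By \eqref{tele}, some fixed $\varphi^i$ then has $J_N\le J^*(\T)+\epsilon+\spn(h)/N$ for all $N$. Since $r\to\infty$ and $N_n\to\infty$, (ii) follows. \qed

The next corollary concerns the route from identifiability to control through a metric on kernels.

\begin{corollary}\label{nometric}
Let $\mathbb M\subseteq\W$ be nonmeager, and let $d$ be any Borel measurable metric on $\W$. The following cannot both hold.
\begin{itemize}
\item[(i)] (Identifiability.) For some sampling procedure as in Definition \ref{learner}, there are Borel estimators $\hat\T_n(D)\in\W$ with $d(\hat\T_n,\T)\to0$ in probability for every $\T\in\mathbb M$.
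\item[(ii)] (Robustness.) There is a jointly Borel assignment $\mathcal S\mapsto\varphi_{\mathcal S}$ of stationary policies to kernels such that $J_\infty(\T,x_0,\varphi_{\mathcal S_k})\to J^*(\T)$ whenever $\T\in\mathbb M$ and $d(\mathcal S_k,\T)\to0$.
\end{itemize}
\end{corollary}

\pf Otherwise the learner $\varphi_{\hat\T_n}$ would be asymptotically optimal on $\mathbb M$ with $N_n=\infty$. \qed

For methods based on quantization, success on smooth models already forces the worst outcome on generic ones.

\begin{corollary}\label{quant}
Let $\X=[0,1]^d$ and $N_n/n\to\infty$. Suppose each map defining a learner is continuous outside a closed Lebesgue null set. If the learner is asymptotically optimal at every kernel with a smooth, strictly positive density, then $\limsup_nR_n(\T)=J^\sharp(\T)$ for a generic $\T\in\W$.
\end{corollary}

\pf The sets $G_k$ can be chosen with full Lebesgue measure, so every kernel with densities is regular. Kernels with smooth positive densities are dense: in \eqref{rank} take smooth $\nu_i$, approximate the weights $P_i$ by smooth ones, and mix with the uniform distribution. Thus every $O_\sigma$ satisfies the hypothesis of Proposition \ref{trap}. Repeat the proof of Theorem \ref{main} with the first condition in the definition of $F$ omitted. \qed

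The continuity hypothesis holds for any method that follows a trajectory and reads its states only through a finite grid depending on $n$. This includes the quantized empirical algorithm of \cite{MY} and quantized Q-learning \cite{KY}, run on grids under any deterministic refinement schedule.

\section{Empirical Learning: Identifiability and Sufficient Conditions for Optimality}

We now show that the failure is not caused by an inability to identify the model. In this section the data are one trajectory under independent uniform actions, and $N_n\to\infty$ is arbitrary. Call $\T$ \emph{accessible} if, under these actions, every nonempty open set is reached with positive probability from every state. All kernels in $\W_0$ are accessible.

\subsection{Identifiability}
Let $\omega_\T(r)$ be the supremum of $\rho(\T(\cdot|x,u),\T(\cdot|x',u))$ over $u$ and $d_\X(x,x')\le r$. Fix Lipschitz functions $h^1,h^2,\dots$ that are dense in $C(\X)$. The kernel estimator below is a standard local average.

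\begin{theorem}\label{ident}
There are Borel functions $\hat\T_n\in\W$, $k_n\in\mathbb N$ and $\hat J_n$ of the first $n$ transitions with the following property. For every accessible $\T\in\W$, almost surely, $k_n\to\infty$ and for all large $n$,
\[
\ru(\hat\T_n,\T)\le\omega_\T(2/k_n)+3/k_n .
\]
If $\T$ is also balanced, then $\hat J_n\to J^*(\T)$ almost surely.
\end{theorem}

\pf For a nonempty open set $V$, the functions $x\mapsto P_x(X_t\in V)$ are lower semicontinuous. By accessibility and compactness, the probability of hitting $V$ within some fixed time is bounded away from zero, uniformly in $x$. Hence each $V\times\{u\}$ is visited infinitely often.

For each $k$, fix a finite cover by balls $B_{ki}$ of radius $1/k$, with a subordinate partition of unity $(\pi_{ki})$. Let $\hat\mu_{kiu}$ be the empirical law of the states following the first $m_k$ visits to $B_{ki}\times\{u\}$. Put $\hat\T^{(k)}(\cdot|x,u)=\sum_i\pi_{ki}(x)\hat\mu_{kiu}$.

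Take a finite $1/k$-net of $\{f:\|f\|_{BL}\le1\}$ in the supremum norm. By the Azuma--Hoeffding inequality, $m_k$ can be chosen, independently of $\T$, so that the following holds with probability at least $1-2^{-k}$. For every $i$, $u$ and $f$ in the net, the average of $f(X_{t+1})-\T f(Z_t)$ over these visits is at most $1/k$ in absolute value. By Borel--Cantelli, $\ru(\hat\T^{(k)},\T)\le\omega_\T(2/k)+3/k$ for all large $k$.

Let $k_n$ be the largest $k\le n$ whose samples are complete at time $n$, and let $\hat\T_n=\hat\T^{(k_n)}$. Use arbitrary fixed values until such a $k$ exists. This proves the first claim.

Let $I_{ni}=[\min\lD_{\hat\T_n}h^i-1/i,\ \max\lD_{\hat\T_n}h^i+1/i]$. Take the largest $j\le n$ with $\bigcap_{i\le j}I_{ni}\ne\emptyset$, and let $\hat J_n$ be the least point of this intersection. By \eqref{odoni}, each fixed $I_{ni}$ eventually contains $J^*(\T)$, and so each eventually contains $\hat J_n$. If $\T$ is balanced, the limiting lengths $\spn(\lD_\T h^i)+2/i$ have infimum zero. \qed

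\subsection{Near optimality and optimality}

\begin{theorem}\label{positive}
Write $\ell_n=\sup_xJ_{N_n}(\T,x,\varphi_D)-J^*(\T)$. In each case below there is a single trajectory learner for which the conclusion holds almost surely, for every accessible and balanced $\T\in\W$ satisfying the stated condition.
\begin{itemize}
\item[(i)] Given $\epsilon>0$: $\limsup_n\ell_n\le\epsilon$, with no further condition.
\item[(ii)] Given a countable union $\mathbb M$ of equicontinuous families: $\ell_n\to0$ if $\T\in\mathbb M$.
\item[(iii)] Given $\beta\in(0,1)$: $\ell_n\to0$ if $|\T(A|z)-\T(A|z')|\le\beta$ for all $z,z'$ and all Borel sets $A$.
\end{itemize}
\end{theorem}

Part (ii) covers all H\"older continuous kernels at once. Part (iii) is the uniformly mixing case. It is close to known results \cite{KRY,MY} and is included for comparison.

\pf The learner selects a function $h$ and returns the policy that takes the first minimizer of $\Delta_{\hat\T_n}h(x,\cdot)$. By \eqref{tele} and \eqref{odoni},
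\begin{equation}\label{loss}
\ell_n\le\spn(\lD_{\hat\T_n}h)+2\|(\hat\T_n-\T)h\|+\spn(h)/N_n .
\end{equation}
Also $\liminf_n\ell_n\ge0$, because $\T$ is balanced.

(i) Select the first $h^i$, $i\le n$, with $\spn(\lD_{\hat\T_n}h^i)<\epsilon$, or $h^1$ if there is none. Some fixed index eventually qualifies, so the selected indices are bounded. The last two terms of \eqref{loss} therefore vanish.

(ii) Let $\omega_1,\omega_2,\dots$ be the moduli of the families. Choose $r_j\downarrow0$ with $\max_{i\le j}\omega_i(r_j)\le1/j$. Put $\omega=1/j$ on $(r_{j+1},r_j]$ and $\omega=2$ on $(r_1,\infty)$. Every $\T\in\mathbb M$ has $\omega_\T\le\omega$ near zero. Let $\epsilon_n=\omega(2/k_n)+3/k_n+1/N_n$, and select $i\le n$ minimizing
\[
\spn(\lD_{\hat\T_n}h^i)+2\epsilon_n\|h^i\|_{BL}.
\]
By Theorem \ref{ident}, this minimum eventually bounds the right side of \eqref{loss}. Its upper limit is at most $\inf_i\spn(\lD_\T h^i)=0$.

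(iii) Let $v_j$ and $\hat v_j$ be the value iterates from $0$ for $\T$ and $\hat\T_n$. The Bellman operator of $\T$ contracts spans by the factor $\beta$ \cite[Chapter 3]{HL}, so $\spn(v_{j+1}-v_j)\le\beta^j$. Let $j_n$ be the largest $j\le n$ such that $\spn(\hat v_{i+1}-\hat v_i)\le2\beta^i$ for all $i\le j$, and select $h=\hat v_{j_n}$. For fixed $j$, $\hat v_j\to v_j$ uniformly. Hence $j_n\to\infty$ and $\limsup_n\spn(h-v_j)\le2\beta^j/(1-\beta)$. The first term of \eqref{loss} is at most $2\beta^{j_n}$. The second is at most $2\|(\hat\T_n-\T)v_j\|+2\spn(h-v_j)$, and $\spn(h)$ is bounded. Let $n\to\infty$ and then $j\to\infty$. \qed

\begin{remark}[On Bayesian learning]
Every prior on $\W$ is carried by a countable union of compact sets. By Theorem \ref{positive}(ii), each prior on $\W_0$ therefore admits a learner that is asymptotically optimal at almost every kernel. On the other hand, any Borel rule that turns a version of the posterior into a stationary policy falls under Theorem \ref{main}. For a prior of full support and $N_n=\infty$, it fails on a residual subset of that support.
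\end{remark}

\section{Concluding Remarks}

Under Assumption \ref{as}, a generic weak Feller kernel can be identified, its optimal cost can be estimated, and any fixed positive tolerance can be met by a learned stationary policy. The tolerance can be sent to zero for a generic kernel exactly when the policy is used for $o(n)$ steps. For longer deployment, guarantees such as those in \cite{MY} can be made exact only on meager classes, for example equicontinuous or uniformly mixing ones.

The negative results concern stationary policies returned by learners with finite-valued randomization. They do not apply to controllers that keep monitoring their costs during deployment, such as those of \cite{dFM}. We have not determined whether a clock or a bounded memory in the deployed policy changes the threshold, and we do not claim that $\kappa(\lambda)$ is sharp for finite $\lambda$.

\section*{Appendix}
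\section*{Proof of Lemma \ref{regular}}

\textbf{(i)} Let $O\subseteq\X^k$ be open and dense. Define $F_k(\T,y)=1_{\{y\notin O\}}$ and
\[
F_{j-1}(\T,y_1,\dots,y_{j-1})=\max_z\int F_j(\T,y_1,\dots,y_j)\,\T(dy_j|z).
\]
Integration against a weakly continuous kernel and maximization over a compact set preserve bounded upper semicontinuity. Hence $\{\T:F_0(\T)<\tau\}$ is open for each $\tau>0$. Moreover, $F_0(\T)$ bounds the probability that a $\T$-sample misses $O$.

To prove density, we use the finite step of Mycielski's construction (see \cite[Theorem 19.1]{Ke}). In \eqref{rank}, take each $\nu_i$ uniform on $r$ points of $B(w_i,\delta)$. Choose all $mr$ points distinct, and so that every $k$-tuple of distinct ones lies in $O$. This is possible because these are finitely many open dense conditions on $\X^{mr}$. A sample from the resulting kernel can miss $O$ only by repeating a point. Each point has conditional probability at most $1/r$, so $F_0\le k^2/r$.

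Thus $\{F_0<\tau\}$ is open and dense. Intersect over rational $\tau$, over $k$, and over countably many open sets $O$ with intersection $G_k$.

\medskip
\noindent\textbf{(ii)} Two independent draws from $\T(\cdot|z)$ form a $\T$-sample. They avoid the diagonal almost surely, so there are no atoms.

Put $\T''(\cdot|z)=(\T(\cdot|z)+\sum_j\T(\cdot|\bar z_j))/(M+1)$. For a $\T'$-sample, the law of $(z_1,Y_1,\dots,z_k,Y_k)$ is obtained by alternately composing the conditional laws of the queries with $\T'$. Replacing $\T'$ by $\T''$ gives a law that dominates it, by induction and Fubini's theorem. Under the new law, $(Y_1,\dots,Y_k)$ is a $\T$-sample: at each step, query a uniformly chosen entry of $(z_j,\bar z_1,\dots,\bar z_M)$. So it lies in $G_k$ almost surely under both laws.

\medskip
\noindent\textbf{(iii)} Let $G_D=\{x:(Y_1,\dots,Y_n,x)\in G_{n+1}\}$. The restriction of $\varphi_D$ to $G_D$ is continuous. The set $\{(D,z):\T(G_D|z)<1\}$ is Borel. By the Jankov--von Neumann theorem \cite[Theorem 18.1]{Ke}, it has a universally measurable selector $z(D)$ on its projection, which is analytic. If that projection had positive probability, one further query at a Borel version of $z(D)$ would give a $\T$-sample that misses $G_{n+1}$ with positive probability. Hence
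\[
\mathcal E(\T)=\{D:\ (Y_1,\dots,Y_n)\in G_n,\ \T(G_D|z)=1\text{ for all }z\}
\]
has probability one.

\medskip
\noindent\textbf{(iv)} We use the following consequence of Skorokhod's representation theorem. Let $\mu_r\to\mu$ weakly, and let $f_r,f$ be uniformly bounded and measurable. Suppose there are sets $A_r,A$ of full $\mu_r$ and $\mu$ measure such that $f_r(y_r)\to f(y)$ whenever $y_r\in A_r$ and $y_r\to y\in A$. Then $\mu_r(f_r)\to\mu(f)$.

Let $\T_r\to\T$, with all these kernels regular. First, the law of $D_k$ under $\T_r$ converges weakly to its law under $\T$. Indeed, for continuous $f$,
\[
E_{\T_r}f(D_k)=E_{\T_r}\sum_\alpha P(\alpha|D_{k-1})\int f(D_{k-1},\alpha,y)\,\T_r\big(dy|z_k(D_{k-1},\alpha)\big).
\]
The label probabilities and queries are continuous on $G_{k-1}$, so the claim follows by induction from the fact above.

Next take data values $d_r\in\mathcal E(\T_r)$ converging to $d\in\mathcal E(\T)$. We have $V_1=c$ and
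\[
(H+1)V_{H+1}(\T,d,z)=c(z)+H\int\sum_u\varphi_d(u|y)\,V_H(\T,d,(y,u))\,\T(dy|z).
\]
Apply the same fact with $A_r=G_{d_r}$ and $A=G_d$. Induction on $H$ shows that $V_H(\T_r,d_r,z_r)\to V_H(\T,d,z)$ whenever $z_r\to z$. Since $\Z$ is compact, the convergence is uniform in $z$, and so the infima converge. In particular, taking $\T_r=\T$, the infimum is continuous on $\mathcal E(\T)$ and hence measurable for the completed law of $D$. Likewise,
\[
J_H(\T_r,\xi(d_r),\varphi_{d_r})=\sum_u\varphi_{d_r}(u|\xi(d_r))\,V_H\big(\T_r,d_r,(\xi(d_r),u)\big)
\]
converges to $J_H(\T,\xi(d),\varphi_d)$, by continuity on $G_n$. A last application of the fact, to the laws of $D$, proves both assertions. \qed

\begin{thebibliography}{99}

\bibitem{AN} T.~M. Adams and A.~B. Nobel. On density estimation from ergodic processes. {\em Annals of Probability}, 26:794--804, 1998.

\bibitem{BHJ} M.~Blanchard, S.~Hanneke, and P.~Jaillet. Adversarial rewards in universal learning for contextual bandits. arXiv:2302.07186, 2023.

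\bibitem{BT} V.~Boone and A.~Tuynman. Towards Blackwell optimality: Bellman optimality is all you can get. arXiv:2510.13476, 2025.

\bibitem{dFM} D.~P. de~Farias and N.~Megiddo. Combining expert advice in reactive environments. {\em Journal of the ACM}, 53:762--799, 2006.

\bibitem{Fr} D.~A. Freedman. On the asymptotic behavior of Bayes estimates in the discrete case II. {\em Annals of Mathematical Statistics}, 36:454--456, 1965.

\bibitem{GKL} A.~Garivier, E.~Kaufmann, and T.~Lattimore. On explore-then-commit strategies. In {\em Advances in Neural Information Processing Systems}, 2016.

\bibitem{HC} M.~E. Hellman and T.~M. Cover. Learning with finite memory. {\em Annals of Mathematical Statistics}, 41:765--782, 1970.

\bibitem{HL} O.~Hern\'andez-Lerma. {\em Adaptive Markov Control Processes}. Springer, 1989.

\bibitem{KRY} A.~D. Kara, M.~Raginsky, and S.~Y\"uksel. Robustness to incorrect models and data-driven learning in average-cost optimal stochastic control. {\em Automatica}, 139:110179, 2022.

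\bibitem{KY} A.~D. Kara and S.~Y\"uksel. Approximations and learning for continuous state and action MDPs under average cost criteria. {\em Journal of Machine Learning Research}, 2026.

\bibitem{Ke} A.~S. Kechris. {\em Classical Descriptive Set Theory}. Springer, 1995.

\bibitem{KLS} A.~Krishnamurthy, G.~Li, and A.~Sekhari. The role of environment access in agnostic reinforcement learning. arXiv:2504.05405, 2025.

\bibitem{Ma} P.~Mandl. Estimation and control in Markov chains. {\em Advances in Applied Probability}, 6:40--60, 1974.

\bibitem{MY} O.~Mrani-Zentar and S.~Y\"uksel. Kernel metrics and learning for Borel MDPs: Identifiability and adaptive control. arXiv:2503.11058, 2025.

\bibitem{Od} A.~R. Odoni. On finding the maximal gain for Markov decision processes. {\em Operations Research}, 17:857--860, 1969.

\bibitem{SLY} N.~Saldi, T.~Linder, and S.~Y\"uksel. {\em Finite Approximations in Discrete-Time Stochastic Control}. Springer, 2018.

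\bibitem{SY} N.~Saldi and S.~Y\"uksel. Kernel mean embedding topology: Weak and strong forms for stochastic kernels and implications for model learning. {\em Annals of Applied Probability}, 2026.

\bibitem{ZSY} Y.~Zhou, Y.~Song, and S.~Y\"uksel. Robustness to model approximation, model learning from data, and sample complexity in Wasserstein regular MDPs. arXiv:2410.14116, 2024.

\bibitem{ZZC} M.~Zurek, G.~Zamir, and Y.~Chen. Optimal single-policy sample complexity and transient coverage for average-reward offline RL. arXiv:2506.20904, 2025.

\end{thebibliography}
\end{document}
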